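\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\theoremstyle{definition}
\newtheorem{defn}{Definition}
\newtheorem{problem}{Problem}
\theoremstyle{remark}
\newtheorem{rem}{Remark}

\newcommand{\Acc}{\operatorname{Acc}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\PP}{\mathcal{P}}
\newcommand{\D}{\mathcal{D}}

\title{A Short Optimality Proof for Two-Discount Reinforcement Learning
with Temporal Logic}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper revisits the main theorem of Cai, Hasanbeig, Xiao, Abate and Kan
on motion planning with linear temporal logic (LTL): as two discount factors
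tend to one at separated rates, a policy with maximal expected return also has
maximal acceptance probability. We prove it with a telescoping sum and a
one-step inequality between discounted visit counts. No end components,
recurrent classes or stopping times are needed. For finite Markov decision
processes (MDPs), the setting of the earlier proofs, every admissible schedule
of discount factors is covered. For an arbitrary continuous MDP, the theorem is
proved for every sufficiently slow schedule. A counterexample shows that the
continuous statement is false if the schedule is unrestricted.
\end{abstract}

\section{Introduction}

An LTL task constrains an infinite trajectory, whereas reinforcement learning
optimizes a discounted sum. Cai et al.~\cite{Cai2021} connect the two through an
embedded product MDP (EP-MDP) and the reward of Bozkurt et
al.~\cite{Bozkurt2020}. An accepting state pays $1-r$ and discounts the future
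by $r$. Any other state pays nothing and discounts by $\gamma$. The two factors,
written $r_F$ and $\gamma_F$ in \cite{Cai2021}, are tied by a \emph{schedule},
that is, a function $r:(0,1)\to(0,1)$ with
\begin{equation}\label{eq:schedule}
r(\gamma)\to1\quad\text{and}\quad\frac{1-\gamma}{1-r(\gamma)}\to0
\qquad\text{as }\gamma\to1^-.
\end{equation}
The main result \cite[Theorem~3]{Cai2021} asserts that a policy that is optimal
for the return in this limit maximizes the probability of acceptance. It is
stated for continuous MDPs, but its proof works with finite transition matrices.
We give a short proof and treat the continuous case explicitly.

\textbf{Related works:} The closest proof is that of \cite{Bozkurt2020} for
finite MDPs, which \cite{Cai2021} adapts. It decomposes the induced chain into
bottom strongly connected components, estimates the return at three stopping
times by Jensen's inequality, and takes as known that memoryless policies suffice
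for B\"uchi objectives. The analysis in \cite{Shao2023} uses the same
decomposition. Simpler arguments exist for the one-parameter scheme with
$\gamma=1$ \cite{Hahn2019,Hahn2020,Kazemi2020,Voloshin2023}. Those of
\cite{Kazemi2020,Voloshin2023} avoid the decomposition and apply to general
state spaces, given a uniform bound on the expected number of accepting visits of
a rejected path. However, they do not bound the loss caused by $\gamma<1$ along a
prescribed schedule, which is the main difficulty here.

We borrow from those works the formula $1-r^N$ for the return of $N$ accepting
visits at $\gamma=1$. The view of $\omega$-regular objectives as iterated limits
of discounted ones is due to \cite{deAlfaro2003}, and \cite{Gimbert2010}
transfers optimal strategies from state-dependent discounting to a class of
finite games containing parity games. Reading discounting as stopping goes back
to \cite{Shapley1953}, and obtaining a threshold from finitely many policies to
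\cite{Blackwell1962}. Discounted visit counts and their flow equations are
standard \cite{Puterman1994}.

\textbf{Contributions:} The new step is Theorem~\ref{thm:loss}. The return is at
most one, so each accepting state has discounted visit count at most $1/(1-r)$.
Up to a constant, this bound propagates backwards to every state that an accepted
path can visit. The loss is therefore $O((1-\gamma)/(1-r))$, the ratio in
\eqref{eq:schedule}. This replaces the whole recurrence analysis and gives the
optimality theorem for finite MDPs and all schedules
(Theorem~\ref{thm:finite}). The sufficiency of memoryless policies is derived on
the way. Theorem~\ref{thm:continuous} covers continuous MDPs, and
Section~\ref{sec:cases} shows that the unrestricted continuous statement is
false. No lemma of \cite{Cai2021} or \cite{Bozkurt2020} is used.

\section{Preliminaries}

\subsection{Continuous Labeled MDP and Policies}

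A labeled MDP $\M=(S,A,p_S,\Pi,L)$ has Borel state and action spaces $S$ and $A$,
a transition kernel $p_S(\cdot\mid s,a)$, a finite set $\Pi$ of propositions, and
a measurable labeling $L:S\to2^\Pi$. It is \emph{finite} if $S$ and $A$ are.
Policies are measurable, and may randomize and depend on the whole history. A
policy is \emph{positional} if its action is a deterministic function of the
current state.

\subsection{LTL and Limit-Deterministic Generalized B\"uchi Automaton}

An LTL formula $\phi$ is represented by a limit-deterministic generalized B\"uchi
automaton $\mathcal{A}_\phi=(Q,2^\Pi,\delta,q_0,F)$ \cite{Sickert2016}. Here $Q$
is finite, $\delta$ maps a state and a letter, or the empty move $\epsilon$, to a
set of successors, and $F=\{F_1,\dots,F_f\}$ consists of $f\ge1$ subsets of $Q$.
A run is accepting if it visits every $F_j$ infinitely often. After adding a
rejecting sink, every state has a successor for every letter.

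\section{Problem Statement}

Fix an initial state $x$ of the EP-MDP, which is recalled in
Section~\ref{sec:automaton}, and let $\Acc$ be its acceptance condition. Write
$U^\pi$ for the expected return of a policy $\pi$ from $x$, and put
\[
P^\pi=\Pr{}^{\pi}[x\models\Acc],\qquad P_{\max}=\sup_\pi P^\pi,
\]
with the supremum over all policies. Unless stated otherwise, limits are taken as
$\gamma\to1^-$ along a schedule.

\begin{defn}\label{def:limit}
A policy $\pi^*$ is \emph{optimal in the limit} if
$\limsup U^{\pi^*}\ge\liminf U^\sigma$ for every policy $\sigma$.
\end{defn}

This includes a policy that maximizes the limiting return, which is the reading
used in the proof in \cite{Cai2021}. It also includes a policy that maximizes the
return for all $\gamma$ near one, or just along a sequence tending to one.

\begin{problem}\label{prob}
Show that $P^{\pi^*}=P_{\max}$ whenever $\pi^*$ is optimal in the limit, and
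decide whether optimality at a single $\gamma$ near one is enough.
\end{problem}

\section{Automaton Design}\label{sec:automaton}

\subsection{Embedded Product MDP}

\begin{defn}[after \cite{Cai2021}]
The state space $X$ of the EP-MDP $\PP$ consists of the triples $(s,q,T)$ with
$s\in S$, $q\in Q$ and a nonempty \emph{frontier} $T\subseteq F$. An action
either chooses $a\in A$ and $q'\in\delta(q,L(s))$ and draws
$s'\sim p_S(\cdot\mid s,a)$, or chooses $q'\in\delta(q,\epsilon)$ and keeps
$s'=s$. The next state is $(s',q',T')$, where $T'$ is obtained by deleting from
$T$ the sets that contain $q$, and refilling to $F$ if nothing remains. Let
\[
F_j^{\PP}=\{(s,q,T): q\in F_j,\ F_j\in T\},\qquad
B=F_1^{\PP}\cup\dots\cup F_f^{\PP}.
\]
The event $\Acc$ is that every $F_j^{\PP}$ is visited infinitely often.
\end{defn}

The update rule of \cite{Cai2021} treats an empty frontier as a full one. We make
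this identification in the accepting sets too. Without it, no path would be
accepted when $f=1$.

\subsection{Properties of EP-MDP}

For a path $x_0x_1\dots$, let $N_t$ count the visits to $B$ before time $t$, and
let $N\le\infty$ count all of them. The next lemma is the usual
degeneralization argument (compare \cite{Oura2020}).

\begin{lem}\label{lem:acc}
For every path of $\PP$ the following are equivalent: (i) $\Acc$ holds; (ii) the
automaton run is accepting; (iii) $N=\infty$.
\end{lem}

\begin{proof}
Clearly (i) implies (ii). If $N<\infty$, the frontier is eventually constant and
none of its members is visited again, so (ii) implies (iii). Each visit to $B$
deletes a member of the frontier, so (iii) forces infinitely many refills.
Between two refills every $F_j$ is deleted, and this happens at a state of
$F_j^{\PP}$. This gives (i).
\end{proof}

\begin{rem}
The equality in Problem~\ref{prob} is the formal conclusion of
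\cite[Theorem~3]{Cai2021}. Its translation to $\phi$ depends on the automaton and
not on the reward. For finite $\M$ and the automata of \cite{Sickert2016}, the
maximal probability of $\phi$ equals the maximal probability of an accepting run
in the ordinary product \cite[Theorem~3]{Sickert2016}. For a deterministic
automaton this is immediate for every $\M$. As the frontier is a function of the
history, Lemma~\ref{lem:acc} identifies that value with $P_{\max}$ at
$x=(s_0,q_0,F)$. The proofs below do not use this remark.
\end{rem}

\section{Learning-based Control Synthesis}

Section~\ref{sec:reward} reduces Problem~\ref{prob} to showing that a single loss
term vanishes. Sections~\ref{sec:finite} and~\ref{sec:continuous} do so for
finite and continuous MDPs, respectively.

\subsection{Base Reward}\label{sec:reward}

For $r,\gamma\in(0,1)$, the discount accumulated before time $t$ is
$w_t=r^{N_t}\gamma^{t-N_t}$. Define the return, its expectation, and the
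\emph{loss} on accepted paths by
\[
\D=(1-r)\sum_{t:\,x_t\in B}w_t,\qquad U^\pi=\E^\pi[\D],\qquad
\ell^\pi=\E^\pi[(1-\D)\ind_{\Acc}].
\]
The difference $w_t-w_{t+1}$ equals $(1-r)w_t$ if $x_t\in B$ and
$(1-\gamma)w_t$ otherwise. These differences sum to one, so $0\le\D\le1$ and
\begin{equation}\label{eq:telescope}
1-\D=(1-\gamma)\sum_{t:\,x_t\notin B}w_t.
\end{equation}

\begin{lem}\label{lem:limits}
For any $\M$ and any policy $\sigma$:
\begin{enumerate}
\item[(a)] $\lim_{r\to1}\lim_{\gamma\to1}U^\sigma=P^\sigma$, and
$\lim_{\gamma\to1}\ell^\sigma=0$ for each fixed $r$.
\item[(b)] If $\ell^\sigma\to0$ along a schedule, then $U^\sigma\to P^\sigma$,
and $P^{\pi^*}\ge P^\sigma$ for every $\pi^*$ that is optimal in the limit.
\end{enumerate}
\end{lem}

\begin{proof}
The $k$th visit to $B$ pays $(1-r)r^{k-1}$ times a power of $\gamma$. Hence, with
$r^\infty=0$ and by Lemma~\ref{lem:acc},
\[
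\D\uparrow1-r^N\ \text{ as }\gamma\uparrow1\text{ with $r$ fixed},\qquad
1-r^N\downarrow\ind_{\Acc}\ \text{ as }r\uparrow1.
\]
Bounded convergence gives (a). It also gives, for every policy $\pi$ and along
every schedule,
\[
P^\pi-\ell^\pi=\E^\pi[\D\ind_{\Acc}]\le U^\pi\le\E^\pi[1-r^N]\longrightarrow P^\pi.
\]
Thus $\ell^\sigma\to0$ implies $U^\sigma\to P^\sigma$, and then
$P^{\pi^*}\ge\limsup U^{\pi^*}\ge\lim U^\sigma=P^\sigma$.
\end{proof}

\subsection{Finite MDPs}\label{sec:finite}

\begin{thm}\label{thm:loss}
Let $\M$ be finite, let $n=|X|$, and let $p$ be the least positive transition
probability of $\PP$. Every positional policy $\pi$ satisfies
\[
\ell^\pi\le\frac{n}{(\gamma p)^{n}}\cdot\frac{1-\gamma}{1-r}.
\]
In particular, $\ell^\pi\to0$ and $U^\pi\to P^\pi$ along every schedule.
\end{thm}

\begin{proof}
Let $G(y)=\sum_t\E^\pi[w_t\ind_{\{x_t=y\}}]$. Since
$(1-r)\sum_{b\in B}G(b)=U^\pi\le1$, we have $G\le1/(1-r)$ on $B$. If $y\notin B$
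and $\pi$ moves from $y$ to $z$ with positive probability, then
\[
G(z)\ge\sum_t\E^\pi[w_{t+1}\ind_{\{x_t=y,\ x_{t+1}=z\}}]\ge\gamma p\,G(y).
\]
Let $Y$ be the set of states outside $B$ from which $B$ is reachable under $\pi$.
Following a shortest path to $B$ gives $G\le(\gamma p)^{-n}/(1-r)$ on $Y$. Almost
every accepted path stays in $B\cup Y$, so \eqref{eq:telescope} yields
$\ell^\pi\le(1-\gamma)\sum_{y\in Y}G(y)$, which proves the bound. The last claim
follows from \eqref{eq:schedule} and Lemma~\ref{lem:limits}(b).
\end{proof}

The optimality theorem now needs only the basic fact of discounted dynamic
programming, proved in Appendix~\ref{app:bellman}: if $\M$ is finite, then for
every policy $\sigma$ and all $r,\gamma\in(0,1)$,
\begin{equation}\label{eq:bellman}
U^\sigma\le\max_{\pi\text{ positional}}U^\pi.
\end{equation}

\begin{thm}\label{thm:finite}
Let $\M$ be finite and fix any schedule. Every policy that is optimal in the
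limit attains $P_{\max}$. Moreover, there is $\underline\gamma<1$ such that, for
each $\gamma\in(\underline\gamma,1)$, every positional policy that maximizes the
expected return attains $P_{\max}$.
\end{thm}

\begin{proof}
In \eqref{eq:bellman}, let $\gamma\to1$ and then $r\to1$. The maximum is over a
finite set, so Lemma~\ref{lem:limits}(a) gives
$P^\sigma\le\max_{\pi\text{ positional}}P^\pi$. Hence some positional $\bar\pi$
attains $P_{\max}$. By Theorem~\ref{thm:loss}, $\ell^{\bar\pi}\to0$, and
Lemma~\ref{lem:limits}(b) gives the first claim.

If $\pi$ is positional and $P^\pi<P_{\max}$, then Theorem~\ref{thm:loss} gives
$U^{\bar\pi}-U^\pi\to P_{\max}-P^\pi>0$. There are finitely many such $\pi$, so
beyond some $\underline\gamma$ none of them maximizes the return.
\end{proof}

\begin{rem}\label{rem:all}
Since $X$ is finite, one threshold serves all initial states. The second claim
also holds for maximizers that randomize or use memory; see
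Appendix~\ref{app:all}.
\end{rem}

\begin{rem}
In \cite[Theorem~1]{Cai2021}, the limit of $U^\pi$ is written as the probability
of reaching an accepting set. It should be the probability of infinitely many
visits, as above: a path with one visit has return at most $1-r\to0$.
\end{rem}

\subsection{Continuous MDPs}\label{sec:continuous}

\begin{thm}\label{thm:continuous}
Let $\M$ be any labeled MDP.
\begin{enumerate}
\item[(a)] There is a schedule $r_0$, depending on $\PP$ and $x$, such that for
every schedule $r\le r_0$, every policy that is optimal in the limit attains
$P_{\max}$.
\item[(b)] The conclusion holds for every schedule if $P_{\max}$ is the supremum
of $P^\sigma$ over those policies $\sigma$ under which almost every accepted path
has $\liminf_t N_t/t>0$.
\end{enumerate}
\end{thm}

\begin{proof}
By Lemma~\ref{lem:limits}(b), it suffices to find policies
$\sigma_1,\sigma_2,\dots$ with $\sup_iP^{\sigma_i}=P_{\max}$ such that
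$\ell^{\sigma_i}\to0$ for each $i$.

(a) Take any policies with $\sup_iP^{\sigma_i}=P_{\max}$, and write their losses
as $\ell^{\sigma_i}(r,\gamma)$. By Lemma~\ref{lem:limits}(a), there are
$\gamma_2<\gamma_3<\dots<1$ with $\gamma_k\ge1-k^{-2}$ and
\[
\ell^{\sigma_i}(1-1/k,\gamma)\le1/k\qquad\text{for all }i\le k,\
\gamma\ge\gamma_k.
\]
Put $r_0=1-1/k$ on $[\gamma_k,\gamma_{k+1})$, and $r_0=1/2$ below $\gamma_2$. On
$[\gamma_k,\gamma_{k+1})$ we have $(1-\gamma)/(1-r_0)\le1/k$, so $r_0$ is a
schedule. By \eqref{eq:telescope}, the loss is nondecreasing in $r$. Hence
$\ell^{\sigma_i}\to0$ along every schedule $r\le r_0$.

(b) Take the $\sigma_i$ from the stated class. A path with $\liminf_tN_t/t>0$ has
an integer $c\ge1$ with $N_t\ge\lfloor t/c\rfloor$ for all $t$. On this path,
\eqref{eq:telescope} gives
\[
1-\D\le(1-\gamma)\sum_{t\ge0}r^{\lfloor t/c\rfloor}
=c\,\frac{1-\gamma}{1-r}\longrightarrow0.
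\]
Thus $\ell^{\sigma_i}\to0$ by bounded convergence.
\end{proof}

If some policy attains $P_{\max}$, it can be taken as $\sigma_1$ in (a). Its
return then tends to $P_{\max}$, so a policy that is optimal in the limit exists.

\section{Case Studies}\label{sec:cases}

Two examples show that neither claim of Theorem~\ref{thm:finite} extends
unchanged to continuous MDPs. Both have $P_{\max}>0$, as required by
\cite[Assumption~1]{Cai2021}.

The task is $\phi=\square\lozenge g$. Its deterministic automaton has two states
and one accepting set, and it is in the accepting state exactly when it has just
read $g$. Thus $x_0\notin B$, and $x_{t+1}\in B$ if and only if $g\in L(s_t)$.

Let $S=A=[0,\infty)$. Split $S$ into cells $[i,i+1)$, each either \emph{green}
(labeled $g$) or \emph{blank}. Moving to a cell means drawing the next state
uniformly from it. The initial cell is blank and is never revisited, and actions
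matter only there. An action $a<1$ is a \emph{gamble}: it moves to an absorbing
green cell or an absorbing blank cell, with probability $1/2$ each. The gamble
has acceptance probability $1/2$ and expected return $\gamma^2/2$.

\subsection{Sparse Visits}

\emph{For every schedule there is a continuous MDP in which policies that are
optimal in the limit exist, and none attains $P_{\max}$.}

Since $r(\gamma)\to1$, the functions $(1-r(\gamma))\gamma^m$ tend to zero
uniformly on $(0,1)$ as $m\to\infty$. Choose integers $m_k$ with
$(1-r(\gamma))\gamma^{m_k}\le2^{-k-2}$ for all $\gamma$. Let each action $a\ge1$
enter a one-way corridor made of $m_1$ blank cells, one green cell, $m_2$ blank
cells, one green cell, and so on.

The corridor is accepted surely, so $P_{\max}=1$. Its $k$th accepting visit pays
at most $2^{-k-2}$, so its return is at most $1/4$. Hence the policies that
gamble almost surely are exactly the maximizers for each $\gamma>3/4$, and
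exactly the policies that are optimal in the limit. Their acceptance probability
is $1/2$. So \cite[Theorem~3]{Cai2021} is false for continuous MDPs if the
schedule is only required to satisfy \eqref{eq:schedule}.

\subsection{Late Failure}

\emph{There is a continuous MDP with $P_{\max}=1/2$ in which, for every schedule
and all $\gamma$ near one, maximizers of the return exist and all have acceptance
probability zero.} The example makes concrete an obstruction discussed in
\cite{Voloshin2023}.

Let an action with $\lfloor a\rfloor=m\ge1$ lead through $m$ blank cells, then
through $m$ green cells, and then to the absorbing blank cell. Such a path is
rejected, so $P_{\max}=1/2$. Its return is $\gamma^{m+2}(1-r^m)$. This tends to
zero as $m\to\infty$, so the maximum over $m$ is attained. For
$m=\lceil((1-\gamma)(1-r))^{-1/2}\rceil$, condition \eqref{eq:schedule} gives
$m(1-\gamma)\to0$ and $m(1-r)\to\infty$, so the return tends to one. For $\gamma$
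near one, therefore, no maximizer gambles. In Theorem~\ref{thm:continuous},
optimality in the limit cannot be replaced by optimality at one large $\gamma$.

\section{Conclusions}

For finite MDPs, the optimality of the two-discount reward follows from the
identity \eqref{eq:telescope} and the inequality $G(z)\ge\gamma p\,G(y)$, with no
structure theory of Markov chains. For continuous MDPs, the same identity proves
optimality in the limit when $r$ tends to one slowly enough, or when nearly
optimal policies make accepting visits with positive frequency. Without some
condition of this kind the statement fails.

\section{Appendix}

\subsection{Proof of Inequality~\eqref{eq:bellman}}\label{app:bellman}

This is the classical argument \cite{Shapley1953,Puterman1994}. Let
$R=(1-r)\ind_B$, and let $d(y)$ be $r$ on $B$ and $\gamma$ elsewhere. With
$p^{\PP}$ the transition kernel of $\PP$, put
\[
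H_uV(y)=R(y)+d(y)\sum_zp^{\PP}(z\mid y,u)V(z)
\]
for $V\in\mathbb{R}^X$ and each action $u$ available at $y$. The map
$V\mapsto\max_uH_uV$ contracts the maximum norm by the factor
$\max(r,\gamma)<1$, so it has a fixed point $V$. Then
$\Delta(y,u)=V(y)-H_uV(y)$ is nonnegative, and at each $y$ it vanishes for some
$u$. If $u_t$ is the action of $\sigma$ at time $t$, summing
$\E^\sigma[w_tV(x_t)-w_{t+1}V(x_{t+1})]$ over $t$ gives
\begin{equation}\label{eq:gap}
V(x)=U^\sigma+\sum_{t\ge0}\E^\sigma[w_t\Delta(x_t,u_t)].
\end{equation}
So $U^\sigma\le V(x)$, with equality for a positional policy that always chooses
an action with $\Delta=0$. \qed

\subsection{Proof of Remark~\ref{rem:all}}\label{app:all}

Fix $\gamma>\underline\gamma$ and let $\sigma$ maximize the return. Let $\PP'$ be
$\PP$ restricted to the actions with $\Delta=0$. By \eqref{eq:gap}, $\sigma$
almost surely uses only these actions. Also by \eqref{eq:gap}, every positional
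policy of $\PP'$ maximizes the return, and so attains $P_{\max}$ by
Theorem~\ref{thm:finite}.

Now keep $\PP'$ and $\sigma$ fixed and let the discount factors vary. The argument
of Appendix~\ref{app:bellman}, applied to $\PP'$ with $\min$ in place of $\max$,
gives $U^\sigma\ge\min_\pi U^\pi$ over the positional policies $\pi$ of $\PP'$.
By Lemma~\ref{lem:limits}(a), $P^\sigma\ge\min_\pi P^\pi=P_{\max}$. \qed

\end{document}
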